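# On the Limits of the Equivalence of Consistency-Type Models: Curl, Growth, and the Martingale Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Lai et al. (2023b) stated that a smooth denoiser is consistent if and only if its score satisfies the score Fokker–Planck equation (FPE). We determine how far this equivalence extends. It holds for all conservative scores, with no growth assumption, but no non-conservative score has both properties. We bound the sum of the two residuals from below by the squared curl, with an optimal constant. The equivalence can be repaired by replacing the score FPE with the vector Burgers equation, and we find the sharp growth exponent for this repair. It is valid for scores of growth $|x|\log|x|$ and false for growth $|x|^{1+o(1)}$. The counterexample is an exact smooth solution, arbitrarily close to a Gaussian score, whose samples have no finite moment of any positive order.

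## 1. Introduction

The score of a diffusion model (Song et al., 2021) obeys identities that a trained network may violate. Consistent diffusion models (CDM; Daras et al., 2023) penalize the failure of the denoiser to be a martingale along its own sampler. FP-Diffusion (Lai et al., 2023a) penalizes the residual of a PDE for the score. Theorem 4.2 of Lai et al. (2023b) asserts that the two penalties vanish on the same smooth denoisers.

Its proof uses two hypotheses that the statement omits. Their Lemma A.4 identifies two PDEs that agree when the Jacobian of the score is symmetric. Their Proposition A.3 passes from a driftless process to a martingale under Lipschitz and linear growth conditions. We ask how much of each hypothesis is needed.

The first cannot be weakened at all (Theorem 4.1), and we give a sharp lower bound on the discrepancy when it fails (Theorem 4.2 and Proposition 4.3). The second can be dropped for conservative scores. For general scores the Lipschitz condition can be dropped, but the growth exponent $1$ cannot be raised (Theorem 4.4). This last example is our main construction. For the heat equation, the analogous failure requires at least Gaussian growth (Tychonoff, 1935).

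## 2. Background

We use the variance exploding process, with time chosen so that $\sigma^2(t)=t$. Thus $q_t=q_{\rm data}*\mathcal N(0,tI)$. A *denoiser* is a smooth map $h:\mathbb R^D\times[0,T]\to\mathbb R^D$ with $h(x,0)=x$. Equivalently,
$$h(x,t)=x+t\,s(x,t)$$
for a smooth field $s$, called its *score*. The *sampler* started at $(x,t)$ is the reverse-time SDE
$$X_u=x+\int_u^t s(X_r,r)\,dr+W_{t-u},\qquad 0\le u\le t, \tag{1}$$
where $W$ is a standard Wiener process. It has a unique strong solution up to a possible explosion. Put
$$\mathcal L=\partial_t-\tfrac12\Delta-s\cdot\nabla .$$
By Itô's formula, $f(X_u,u)+\int_u^t\mathcal Lf(X_r,r)\,dr$ is a local martingale as $u$ decreases, for every smooth $f$.

We write $(J_s)_{ij}=\partial_js_i$ and $\langle x\rangle=(e^2+|x|^2)^{1/2}$. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. The norm of $L^2(q)$ is $\|\cdot\|_q$.

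## 3. Three properties of a denoiser

This section reviews the properties to be compared. Table 1 summarizes our findings.

**Table 1.** When consistency is equivalent to a PDE.

| Class of smooth scores | Equivalent to the score FPE | Equivalent to the Burgers equation |
|---|---|---|
| Conservative, any growth | Yes | Yes |
| Non-conservative, growth $\lvert x\rvert\log\lvert x\rvert$ | No; the two never hold together | Yes |
| Non-conservative, growth $\lvert x\rvert^{1+o(1)}$ | No; the two never hold together | No, for $D\ge14$ |

### 3.1. Consistency (Daras et al., 2023)

**Definition 3.1 (Consistent SDE-denoiser).** A denoiser $h$ is *consistent* if, from every $(x,t)$, the sampler does not explode and $X_0$ is integrable with $\mathbb EX_0=h(x,t)$.

Define the *Burgers residual*
$$r_B=\mathcal Ls=\partial_ts-\tfrac12\Delta s-J_s\,s .$$
Since $\mathcal Lx=-s$, we have $\mathcal Lh=t\,r_B$. So $r_B$ measures the drift of the denoiser along its sampler, which is the infinitesimal form of the CDM penalty.

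**Proposition 3.2 (Daras et al., 2023).** *If $h$ is consistent, then $r_B=0$.*

Indeed, the Markov property makes $h(X_u,u)$ a martingale, so its drift vanishes at the starting point.

The equation $r_B=0$ is the viscous vector Burgers equation for $-s$. Sarkar (2026) develops this connection for diffusion models. Unterberger (2015) uses the characteristics (1) to construct solutions of sublinear growth.

### 3.2. The score FPE (Lai et al., 2023a)

**Definition 3.3.** The score satisfies the *score FPE* if
$$r_F:=\partial_ts-\tfrac12\nabla\big(\operatorname{div}s+|s|^2\big)=0 .$$

FP-Diffusion penalizes this residual.

### 3.3. Conservativity

**Definition 3.4.** The score is *conservative* if its curl $\Omega=J_s-J_s^\top$ vanishes.

True scores are conservative, whereas unconstrained networks generally are not (Chao et al., 2023). Horvat and Pfister (2024) and Khelifa et al. (2026) show that some non-gradient errors leave the sampled marginals unchanged. We study the effect of curl on the two residuals.

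## 4. Relation of the three properties

### 4.1. CDM and FP-Diffusion

**Theorem 4.1 (Any two properties imply the third).** *Let $h$ be a denoiser, with no growth assumption. If two of the following hold, then all three hold:*

1. *$h$ is consistent;*
2. *$s$ satisfies the score FPE;*
3. *$s$ is conservative.*

*Proof.* Let $d=r_F-r_B$. Summing over repeated indices,
$$d_i=\tfrac12\partial_j\Omega_{ij}+\Omega_{ij}s_j . \tag{2}$$
Since $\Omega$ is antisymmetric, we have $\partial_i\partial_j\Omega_{ij}=0$, $s_i\Omega_{ij}s_j=0$ and $\Omega_{ij}\partial_is_j=-\frac12|\Omega|^2$. Hence
$$\operatorname{div}d=-s_i\partial_j\Omega_{ij}-\tfrac12|\Omega|^2,\qquad s\cdot d=\tfrac12s_i\partial_j\Omega_{ij},$$
and therefore
$$\operatorname{div}d+2\,s\cdot d=-\tfrac12|\Omega|^2 . \tag{3}$$

Under properties 1 and 2, both residuals vanish, so (3) gives $\Omega=0$. Under properties 1 and 3, Eq. (2) gives $r_F=r_B=0$.

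The remaining implication combines the classical Cole–Hopf substitution with Widder's theorem. Assume properties 2 and 3, and write $s=\nabla\psi$ with $\psi$ smooth. After subtracting a function of $t$, we have $\partial_t\psi=\frac12(\Delta\psi+|\nabla\psi|^2)$. Thus $p=e^\psi$ is a positive solution of the heat equation.

The process $Z_\tau=p(x+W_\tau,t-\tau)/p(x,t)$ is a positive local martingale with $dZ=Z\,s\cdot dW$. Lemma A.1 gives $\mathbb EZ_t=1$, so it is a martingale. By Girsanov's theorem and uniqueness, the sampler does not explode, and $X_0$ has density proportional to $p(y,0)e^{-|x-y|^2/2t}$. This function of $y$ is integrable for every $x$, so $X_0$ has exponential moments. Differentiating under the integral gives $\mathbb EX_0=x+t\nabla\log p(x,t)=h(x,t)$. ∎

Identity (3) is a rearrangement of the formula for the divergence of the Lamb vector in fluid mechanics (Hamman et al., 2008). It also yields a quantitative statement.

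**Theorem 4.2 (Lower bound on the residuals).** *Fix $t$ and a positive $C^1$ probability density $q$. For every smooth $s$ for which the norms on the left are finite,*
$$\big(\|r_F\|_q+\|r_B\|_q\big)\,\|2s-\nabla\log q\|_q\ \ge\ \tfrac12\|\Omega\|_q^2 . \tag{4}$$
*In particular, for any data distribution and $t>0$,*
$$\|r_F\|_{q_t}+\|r_B\|_{q_t}\ \ge\ \frac{\|\Omega\|_{q_t}^2}{2\sqrt{D/t}+4\|s-\nabla\log q_t\|_{q_t}} .$$

*Proof.* Take compactly supported cutoffs $0\le\chi_R\uparrow1$ with $|\nabla\chi_R|\le2/R$. Multiplying (3) by $\chi_Rq$ and integrating by parts gives
$$\tfrac12\int\chi_R|\Omega|^2q=\int\chi_R\,d\cdot(\nabla\log q-2s)\,q+\int d\cdot\nabla\chi_R\,q .$$
Apply Cauchy–Schwarz and let $R\to\infty$ to obtain (4). The second bound follows from $\|\nabla\log q_t\|_{q_t}^2\le D/t$, a consequence of Tweedie's formula and Jensen's inequality. ∎

**Proposition 4.3 (Sharpness).** *Let $q_{\rm data}=\mathcal N(0,I)$ and $q=q_t$.*

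*(i) For $D=2$ and any $t\in(0,T]$, equality holds in (4), with $\Omega\ne0$, for some consistent denoiser. It also holds, with $\Omega\neq0$, for some solution of the score FPE.*

*(ii) As $D\to\infty$ through even values, there are scores such that, for every $t\in[0,T]$, the ratio of the two sides of (4) tends to $1$, and*
$$\frac{\|s-\nabla\log q_t\|_{q_t}}{\|\nabla\log q_t\|_{q_t}}\to0,\qquad \|r_B\|_{q_t}\to0,\qquad \|r_F\|_{q_t}\asymp1,\qquad \|\Omega\|_{q_t}\asymp D^{1/4}.$$

The proof is in Appendix B.1. By Theorem 4.1, the two examples in (i) refute the two directions of the equivalence as stated by Lai et al. (2023b). Both examples are linear in $x$.

Part (ii) shows that (4) remains sharp for accurate models. It also shows that the two residuals give no dimension-free bound on the curl.

### 4.2. CDM and the Burgers equation

Theorem 4.1 suggests using $r_B$ in place of $r_F$. The remaining question is whether zero drift implies consistency.

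**Theorem 4.4 (The growth exponent $1$ is sharp).**

*(i) If $r_B=0$ and $|s(x,t)|\le C\langle x\rangle\log\langle x\rangle$ on $\mathbb R^D\times[0,T]$, then $h$ is consistent.*

*(ii) Let $D\ge14$, $T>0$ and $\eta>0$. There is a smooth score with $r_B=0$ on $\mathbb R^D\times[0,T]$ and*
$$\Big|s(x,t)+\frac{x}{1+t}\Big|\le\eta\,|x|\exp\!\big(4\sqrt{\log\langle x\rangle}\big) \tag{5}$$
*whose sampler never explodes, but satisfies*
$$\mathbb E|X_0|^p=\infty\qquad\text{for every }p>0\text{ and every starting point }(x,t)\text{ with }t>0 .$$
*In particular, $h$ is not consistent.*

Here $-x/(1+t)$ is the exact score of standard Gaussian data. The right side of (5) is $O(|x|^{1+\varepsilon})$ at infinity for every $\varepsilon>0$.

*Proof of (i).* Let $\omega=\sup_{[0,T]}|W|$. Before explosion, put
$$y(u)=e+|x|+\omega+\int_u^t|s(X_r,r)|\,dr .$$
Then $\langle X_u\rangle\le y(u)$ and $-y'\le Cy\log y$. Hence $y\le(e+|x|+\omega)^{\exp(CT)}$. So there is no explosion, and $\sup_u|h(X_u,u)|$ is integrable. The local martingale $h(X_u,u)$ is therefore a martingale, and its final value is $X_0$. ∎

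Part (ii) is proved in Appendix B.2. It uses a bounded matrix field $B$ that solves the heat equation and satisfies $B^2=0$. The nonlinear term of the Burgers equation vanishes on the linear drift $w\mapsto Bw$. However, the values of $B$ along a Brownian path do not commute, and the drift $KBw$ amplifies $w$ at exponential rate at least $cK^{2/3}$. We use two such amplifiers, with the output of the first setting the strength of the second.

## 5. Conclusion

A consistent denoiser satisfies the score FPE exactly when its score is conservative. Otherwise, the sharp inequality (4) separates the two regularizers. The Burgers equation does characterize consistency for non-conservative scores, and $1$ is the largest growth exponent for which it does so in every dimension.

We have not determined the threshold between the factors $\log|x|$ and $\exp(4\sqrt{\log|x|})$, or the least dimension in which Theorem 4.4(ii) holds.

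## References

- Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22.
- Chao, C.-H., Sun, W.-F., Cheng, B.-W., and Lee, C.-Y. (2023). On investigating the conservative property of score-based generative models. arXiv:2209.12753.
- Daras, G., Dagan, Y., Dimakis, A. G., and Daskalakis, C. (2023). Consistent diffusion models: Mitigating sampling drift by learning to be consistent. *NeurIPS*.
- Friedman, A. (1964). *Partial Differential Equations of Parabolic Type*. Prentice-Hall.
- Gawędzki, K., Herzog, D. P., and Wehr, J. (2011). Ergodic properties of a model for turbulent dispersion of inertial particles. *Comm. Math. Phys.* 308.
- Gordan, P., and Noether, M. (1876). Über die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. *Math. Ann.* 10.
- Hamman, C. W., Klewicki, J. C., and Kirby, R. M. (2008). On the Lamb vector divergence in Navier–Stokes flows. *J. Fluid Mech.* 610.
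- Horvat, C., and Pfister, J.-P. (2024). On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. arXiv:2402.03845.
- Khelifa, N. B., Turner, R. E., and Venkataramanan, R. (2026). Diffusion models observe only gradients: A geometric perspective on score matching errors. arXiv:2606.06179.
- Lai, C.-H., Takida, Y., Murata, N., Uesaka, T., Mitsufuji, Y., and Ermon, S. (2023a). FP-Diffusion: Improving score-based diffusion models by enforcing the underlying score Fokker–Planck equation. *ICML*.
- Lai, C.-H., Takida, Y., Uesaka, T., Murata, N., Mitsufuji, Y., and Ermon, S. (2023b). On the equivalence of consistency-type models: Consistency models, consistent diffusion models, and Fokker–Planck regularization. arXiv:2306.00367.
- Pinsky, M. A., and Wihstutz, V. (1988). Lyapunov exponents of nilpotent Itô systems. *Stochastics* 25.
- Sarkar, K. (2026). Score shocks: The Burgers equation structure of diffusion generative models. arXiv:2604.07404.
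- Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Tychonoff, A. (1935). Théorèmes d'unicité pour l'équation de la chaleur. *Mat. Sbornik* 42.
- Unterberger, J. (2015). Global existence and smoothness for solutions of viscous Burgers equation. (2) The unbounded case: A characteristic flow study. Preprint.
- Widder, D. V. (1944). Positive temperatures on an infinite rod. *Trans. Amer. Math. Soc.* 55.

## A. Auxiliary lemmas

We begin with two classical facts.

**Lemma A.1 (Widder, 1944; Aronson, 1968).** *If $p\ge0$ is smooth on $\mathbb R^D\times[0,T]$ and $\partial_tp=\frac12\Delta p$, then $p(x,t)=\mathbb E\,p(x+W_t,0)$ for $t\le T$.*

The endpoint $t=T$ follows from the case $t<T$ by monotone convergence, since $e^{-|x-y|^2/2t}$ increases with $t$.

**Lemma A.2 (Grönwall).** *Suppose $dw=A\,w\,d\tau+dN$ on an interval, where $\int\|A\|\,d\tau\le\Lambda$ and the continuous path $N$ has oscillation at most $\omega$. Then $|w_\tau|\le e^\Lambda(|w_{\tau'}|+\omega)$ for any two times $\tau,\tau'$ in the interval, in either order.*

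Next we define the amplifier. Identify $\mathbb C$ with $\mathbb R^2$. For $z\in\mathbb C$ and $t\ge0$, put
$$\zeta=\frac z{1+t},\qquad G=\frac1{1+t}\exp\Big(-\frac{|z|^2}{2(1+t)}\Big),\qquad B(z,t)=G\begin{pmatrix}\zeta&-1\\ \zeta^2&-\zeta\end{pmatrix}.$$
The polynomial matrix comes from a quasi-translation in the sense of Gordan and Noether (1876), and $B$ is its Appell transform.

**Lemma A.3.** *We have $\partial_tB=\frac12\Delta_zB$, $B^2=0$ and $\|B\|\le2$.*

*Proof.* The function $G$ solves the heat equation, and hence so does $G\zeta^j=(-2\partial_{\bar z})^jG$. Moreover, $B=G\,(1,\zeta)^\top(\zeta,-1)$. This gives $B^2=0$ and $\|B\|=G(1+|\zeta|^2)\le1+2/e$. ∎

The exponent $2/3$ in the next lemma is familiar from nilpotent Itô systems (Pinsky and Wihstutz, 1988). The constant-coefficient version of (6) also arises for inertial particles (Gawędzki et al., 2011). We need a finite-time estimate with a variable amplitude.

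**Lemma A.4 (Amplification).** *Fix $t\in(0,1]$, $z_*\in\mathbb C$ and $\delta\in(0,1)$. There are $c,K_0>0$ with the following property. Let $K\ge K_0$ and $\theta\in[K^{-1/2},t]$. Let $\varphi:[0,t]\to\mathbb R$ be deterministic and continuous, with $\delta K\le\varphi\le K/\delta$ on $[0,\theta]$. For $w_*\in\mathbb C^2$ and independent standard Wiener processes $W,W'$, let*
$$z_u=z_*+W_{t-u},\qquad w_u=w_*+\int_u^t\varphi(r)B(z_r,r)w_r\,dr+W'_{t-u}.$$
*Then $\mathbb P\big(|w_0|\ge\exp(cK^{2/3}\theta)\big)\ge\frac14$.*

*Proof.* Constants depend only on $t,z_*,\delta$. Choose $Z$ so that the event $E=\{\sup_u|z_u|\le Z\}$ has probability at least $3/4$. On $E$, the quantity $\kappa=\varphi G$ satisfies $cK\le\kappa\le K/\delta$ for $u\le\theta$.

Let $\Phi_u$ be the propagator from time $u$ down to $0$ of the equation for $w$ without the noise $W'$. We first bound $\|\Phi_\theta\|$ from below.

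Let $(v_1,v_2)$ solve this noiseless equation, starting from a fixed unit vector at time $\theta$. Put $m=\zeta v_1-v_2$. In the increasing time $\tau=\theta-u$, and with $\nu=1/(1+u)\in[\frac12,1]$,
$$dv_1=\kappa m\,d\tau,\qquad dm=v_1\,d\zeta,\qquad d\zeta=\nu\,dW+\nu\zeta\,d\tau . \tag{6}$$
Set
$$\alpha=\Big(\frac{\delta}{8K}\Big)^{1/3},\qquad n=m+\alpha v_1,\qquad Q=|n|^2+\alpha^2|v_1|^2>0,\qquad y=\frac{\alpha^2|v_1|^2}{Q}.$$
Itô's formula gives
$$dQ=\big[2\alpha\kappa(|n|^2-\alpha^2|v_1|^2)+2\nu^2|v_1|^2\big]d\tau+2\operatorname{Re}(\bar nv_1\,d\zeta),$$
and then
$$d\big(\tfrac12\log Q\big)=\Big[\alpha\kappa(1-2y)+\frac{\nu^2}{\alpha^2}y^2+\frac{\nu\operatorname{Re}(\bar nv_1\zeta)}Q\Big]d\tau+\frac{\nu\operatorname{Re}(\bar nv_1\,dW)}Q .$$
Our choice of $\alpha$ ensures $\nu^2/\alpha^2\ge2\alpha\kappa$. Also, $1-2y+2y^2\ge\frac12$ and $|n||v_1|/Q\le1/(2\alpha)$. On $E$, the drift is therefore at least
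$$\frac{\alpha\kappa}2-\frac Z{2\alpha}\ge2c_1K^{2/3}$$
for some $c_1>0$ and all large $K$.

The martingale term has variance at most $\theta/(4\alpha^2)\le CK^{2/3}\theta$, and $K^{2/3}\theta\ge K^{1/6}$. By Chebyshev's inequality, with probability at least $1/2$, the event $E$ holds and $\frac12\log Q$ increases by at least $c_1K^{2/3}\theta$. On $E$ we have $c\alpha^2|v|^2\le Q\le C|v|^2$. Thus, with probability at least $1/2$,
$$\|\Phi_\theta\|\ge c\,\alpha\exp(c_1K^{2/3}\theta). \tag{7}$$

For $u\in[\theta-1/K,\theta]$, Lemma A.3 gives $\|\Phi_u\|\ge e^{-2/\delta}\|\Phi_\theta\|$. Given the path $z$, the vector $w_0\in\mathbb R^4$ is Gaussian with covariance $\int_0^t\Phi_u\Phi_u^\top du$, where $\Phi_u$ is viewed as a real matrix. When (7) holds, the trace of this covariance is at least $cK^{-5/3}\exp(2c_1K^{2/3}\theta)$, and its largest eigenvalue is at least a quarter of the trace.

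So, whatever its mean, $|w_0|\ge\exp(c_1K^{2/3}\theta/2)$ with conditional probability at least $1/2$ once $K$ is large. ∎

## B. Proofs

### B.1. Proof of Proposition 4.3

Write $v=1+t$, so that $q_t=\mathcal N(0,vI)$.

**(i)** Identify $\mathbb R^2$ with $\mathbb C$, and consider $s(x,\tau)=c(\tau)x$ with $c=\beta+i\alpha$. Then $r_B=(c'-c^2)x$. For $\eta>0$, take
$$c(\tau)=-\frac1{2+t+\tau+i\eta}.$$
This solves $c'=c^2$, so the denoiser is consistent by Theorem 4.4(i).

At time $t$ we have $c=-1/(2v+i\eta)$. Hence $\alpha=\eta|c|^2$ and $|2c+1/v|=\eta|c|/v$. Also, $|\Omega|^2=8\alpha^2$ and $d=2i\alpha cx$. Therefore
$$\|d\|_{q_t}\,\|2s-\nabla\log q_t\|_{q_t}=2\alpha|c|\cdot\frac{\eta|c|}v\cdot2v=4\alpha^2=\tfrac12\|\Omega\|^2_{q_t}.$$
Since $r_B=0$, this is equality in (4).

For the second example, keep $\alpha$ constant at the value $\alpha(t)$ above, and solve $\beta'=\beta^2+\alpha^2$ with the same value $\beta(t)$. This is the score FPE for such fields. When $\eta=0$, the solution is $-1/(2+t+\tau)$, so it exists on all of $[0,T]$ for small $\eta>0$. By (2), $d$ is unchanged at time $t$. Now $r_F=0$, and equality holds again.

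**(ii)** Let $A$ be a skew-symmetric orthogonal matrix. Put $\varepsilon=D^{-1/4}$ and $\xi=|x|^2/D$. Fix a smooth $F$ on $[0,\infty)$ with $F(\xi)=\xi^{-2}$ for $\xi\ge\frac12$. Define
$$s=\beta(t)x+\varepsilon F(\xi)Ax,\qquad \beta=-v^{-1}+\varepsilon^2v^{-3}.$$
Using $x\cdot Ax=0$ and $A^2=-I$, differentiation gives
$$\begin{aligned}
r_F&=\big[\beta'-\beta^2-\varepsilon^2(F^2+2\xi FF')\big]x,\\
r_B&=\big[\beta'-\beta^2+\varepsilon^2F^2\big]x-\varepsilon\Big[F'+\tfrac2D(\xi F''+F')+2\beta(F+\xi F')\Big]Ax,\\
\Omega&=2\varepsilon FA+\tfrac{2\varepsilon F'}D\big(Ax\,x^\top-x\,(Ax)^\top\big).
\end{aligned}$$
Here $\beta'-\beta^2=-\varepsilon^2v^{-4}-\varepsilon^4v^{-6}$.

All functions of $\xi$ in the brackets are bounded and Lipschitz. Under $q_t$ we have $\mathbb E(\xi-v)^4=O(D^{-2})$ and $\|x\|_{q_t}=\sqrt{Dv}$. At $\xi=v$, the three brackets equal $2\varepsilon^2v^{-4}+O(\varepsilon^4)$, $O(\varepsilon^4)$ and $O(\varepsilon^2)$, respectively. The second term of $\Omega$ has norm $O(\varepsilon)$. Consequently,
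$$\|r_F\|_{q_t}\to2v^{-7/2},\qquad\|r_B\|_{q_t}=O(D^{-1/4}),\qquad\|\Omega\|_{q_t}^2\sim4v^{-4}\sqrt D .$$
Finally, $\|s-\nabla\log q_t\|_{q_t}=O(D^{1/4})$, so $\|2s-\nabla\log q_t\|_{q_t}\sim\sqrt{D/v}$. Both sides of (4) are asymptotic to $2v^{-4}\sqrt D$. ∎

### B.2. Proof of Theorem 4.4(ii)

Put $\gamma(x)=\exp\sqrt{\log\langle x\rangle}$. Since $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$,
$$e\le\gamma(x)\le\langle x\rangle,\qquad\gamma(x+y)\le\gamma(x)\gamma(y). \tag{8}$$
We first construct a perturbation of the zero score on $\mathbb R^{14}\times[0,1]$. Write
$$x=(a,b,z_1,w_1,z_2,w_2)\in\mathbb R\times\mathbb R\times\mathbb C\times\mathbb C^2\times\mathbb C\times\mathbb C^2 ,$$
and let
$$s=\big(0,\ 0,\ 0,\ \varphi_1B(z_1,t)w_1,\ 0,\ \varphi_2B(z_2,t)w_2\big). \tag{9}$$
The real amplitude $\varphi_1$ will depend only on $(a,t)$, and $\varphi_2$ only on $(a,b,z_1,w_1,t)$. For $D>14$, append zero components. We may assume $\eta\le1$. The constants in Steps 1–3 do not depend on $\eta$.

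**Step 1: the first amplitude.** Set $\varphi_1(a,t)=\eta\,\mathbb E\gamma(a+W_t)$. This is a smooth solution of the heat equation, and (8) gives
$$c\eta\gamma(a)\le\varphi_1\le C\eta\gamma(a). \tag{10}$$
The coordinates $(a,z_1,w_1)$ of the sampler form a closed system. By Lemmas A.2 and A.3, it does not explode, and
$$\langle w_1(0)\rangle\le e^\Lambda\langle w_1\rangle\langle\omega\rangle,\qquad\Lambda=Ct\,\gamma(a)\gamma(\omega).$$
Here $a,w_1$ are the starting values at time $t$, and $\omega$ is the oscillation of the driving Wiener process on $[0,1]$.

Hence $\gamma(w_1(0))\le e^{\sqrt\Lambda}\gamma(w_1)\gamma(\omega)$. We have $5\sqrt\Lambda\le t\gamma(a)+C\gamma(\omega)$, and $\omega$ has Gaussian tails. It follows that
$$\mathbb E\,\gamma(w_1(0))^5\le C\gamma(w_1)^5e^{t\gamma(a)}. \tag{11}$$

**Step 2: the second amplitude.** Let
$$L_1=2,\qquad L_{n+1}=L_n^3,\qquad k_n=e^{L_n},\qquad\rho_n=e^{L_n^2}.$$
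Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Using the closed system of Step 1, started from $(a,z_1,w_1)$ at time $t$, define
$$\psi_n=\mathbb E\,\chi\big(|w_1(0)|/\rho_n\big),\qquad P_n=k_n^4\,e^{-k_n^2t/2}\cos(k_nb)\,\psi_n,\qquad\varphi_2=\eta\sum_{n\ge1}P_n .$$
Each $\psi_n$ is a bounded solution of the Kolmogorov equation $\mathcal L\psi_n=0$. Its coefficients and initial value are smooth, so $\psi_n$ is smooth up to $t=0$ by local parabolic regularity (Friedman, 1964). The other factor of $P_n$ solves the heat equation in the separate, driftless variable $b$. Hence $\mathcal LP_n=0$. These equations do not involve $\varphi_2$, because $\psi_n$ and $P_n$ do not depend on $w_2$.

Put $\Gamma=\max\{\gamma(a),\gamma(w_1)\}$. Since $|w|\ge\rho_n$ implies $\gamma(w)\ge k_n$, Markov's inequality and (11) give $\psi_n\le C(\Gamma/k_n)^5e^{t\Gamma}$. If $k_n\ge\Gamma$, then $k_n^2/2\ge\Gamma$. Therefore
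$$|P_n|\le k_n^4\quad\text{always},\qquad|P_n|\le C\Gamma^5/k_n\quad\text{if }k_n\ge\Gamma. \tag{12}$$
As $k_{n+1}\ge2k_n$, the series converges locally uniformly, and
$$|\varphi_2|\le C\eta\Gamma^4. \tag{13}$$
At $t=0$ the sum is locally finite. Local Schauder estimates up to the initial time then give convergence of all derivatives on compact sets. So $\varphi_2$ is smooth and $\mathcal L\varphi_2=0$.

**Step 3: the equation and the growth.** For $j=1,2$, the amplitude $\varphi_j$ does not depend on $(z_j,w_j)$, and $z_j$ has no drift. By Lemma A.3,
$$\mathcal L(\varphi_jBw_j)=(\mathcal L\varphi_j)Bw_j+\varphi_j\big(\partial_tB-\tfrac12\Delta_{z_j}B\big)w_j-\varphi_j^2B^2w_j=0 .$$
Thus $r_B=0$. By (10) and (13),
$$|s(x,t)|\le C\eta|x|\gamma(x)^4. \tag{14}$$
Given the other coordinates, the equation for $w_2$ is linear with continuous coefficients. So the full sampler does not explode.

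**Step 4: activating the second amplifier.** Fix a starting point $(x,t)$ with $t>0$. From now on, constants may depend on $x,t,\eta$, but not on $n$. Take $n$ large, write $L,k,\rho$ for $L_n,k_n,\rho_n$, and put $\theta=k^{-2}$. Define $R>0$ by $\gamma(R)=L^4$, so that
$$R\le\exp(16\log^2L). \tag{15}$$
We use three events.

Let $E_1$ be the event that $|a(u)|\le2R$ on $[0,t]$ and $a(u)\in[R,2R]$ on $[0,t/2]$. It contains a tube of radius $R/2$ around a piecewise linear path that moves to $3R/2$ in time $t/2$ and stays there. The Cameron–Martin formula gives $\mathbb P(E_1)\ge e^{-CR^2}$.

Condition on a path $a$ in $E_1$. By (10), we have $\varphi_1\asymp L^4$ on $[0,t/2]$ and $\varphi_1\le CL^4$ on $[0,t]$. Lemma A.4, with $K=L^4$ on the interval $[0,t/2]$, shows that
$$|w_1(0)|\ge\exp(cL^{8/3}) \tag{16}$$
with conditional probability at least $1/4$. Let $E_2$ be the event that (16) holds and that the Wiener process driving $w_1$ has oscillation at most $\rho$. Then $\mathbb P(E_2\mid E_1)\ge1/8$ for large $n$.

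Let $E_3$ be the event that $|b(u)|\le1/k$ on $[0,\theta]$. It is independent of $E_1\cap E_2$. With probability at least $c/k$ we have $|b(\theta)|\le1/(2k)$. Brownian scaling on the remaining interval then gives $\mathbb P(E_3)\ge c/k$. Hence $E=E_1\cap E_2\cap E_3$ satisfies
$$\mathbb P(E)\ge c\exp(-CR^2-L). \tag{17}$$

We claim that on $E$, for large $n$,
$$\eta k^4/10\le\varphi_2(X_u,u)\le2\eta k^4\qquad\text{for all }u\in[0,\theta]. \tag{18}$$

*The term $P_n$.* Note that $L^4\theta\to0$ and $\rho=e^{L^2}=o(\exp(cL^{8/3}))$. So (16) and Lemma A.2 give $|w_1(u)|\ge8\rho$ for all $u\le\theta$.

To evaluate $\psi_n(X_u,u)$, restart the closed system from this point with fresh noise. With probability at least $1/2$, that noise has oscillation at most $1$. In that case Lemma A.2 shows that the new endpoint $w_1'$ satisfies $8\rho\le e^{CL^4\theta}(|w_1'|+1)$, so $|w_1'|\ge2\rho$. Thus $\psi_n\ge\frac12$, and
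$$k^4/8\le\tfrac12e^{-1/2}\cos(1)\,k^4\le P_n\le k^4 .$$

*Earlier terms.* By (12), $\sum_{j<n}|P_j|\le2k_{n-1}^4=o(k^4)$.

*Later terms.* On $E$, Lemma A.2 gives $\log\langle w_1(u)\rangle\le CL^4$ on $[0,t]$. Hence $\Gamma\le e^{CL^2}\le k_{n+1}=e^{L^3}$ along the path. By (12), $\sum_{j>n}|P_j|\le Ce^{CL^2-L^3}=o(1)$.

These three estimates prove (18).

**Step 5: divergence of the moments.** The event $E$ and the path $u\mapsto\varphi_2(X_u,u)$ are independent of the noises driving $z_2$ and $w_2$. Condition on the paths of $(a,b,z_1,w_1)$. By (18), on $E$ we may apply Lemma A.4 with $K=k^4$ and $\theta=K^{-1/2}$. It gives $|w_2(0)|\ge\exp(ck^{2/3})$ with conditional probability at least $1/4$.

Together with (15) and (17), this yields, for every $p>0$,
$$\mathbb E|X_0|^p\ge c\exp\Big(cp\,e^{2L/3}-Ce^{32\log^2L}-L\Big).$$
The right side tends to infinity with $n$. Hence $\mathbb E|X_0|^p=\infty$.

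**Step 6: moving to a Gaussian score.** For $t\ge0$, put $v=1+t$ and
$$\tilde s(x,t)=-\frac xv+\frac1v\,s\Big(\frac xv,\frac tv\Big).$$
Since $t/v<1$, this field is smooth for all $t\ge0$. By the chain rule, its Burgers residual at $(x,t)$ is $v^{-3}r_B(x/v,t/v)=0$. By (14), it satisfies (5) after $\eta$ is divided by an absolute constant.

Let $\tilde X$ be its sampler from $(x,t)$. By Itô's formula, $\tilde X_u/(1+u)$, indexed by the time $u/(1+u)$, is the sampler of $s$ from $(x/v,t/v)$. The two processes have the same value at time $0$. So $\tilde X$ does not explode, and $\mathbb E|\tilde X_0|^p=\infty$ for every $p>0$ whenever $t>0$. ∎
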